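# A Square-Root Law for Red-Blue Pebbling with Multiple Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiprocessor red-blue pebble game models $k$ processors with private fast memories. An I/O step costs $g$ times as much as a compute step, and recomputation is allowed. We ask how much speedup small depth guarantees over the best single-processor strategy with fast memory $r$. Throughout, we consider DAGs whose size $n$ is large, in the sense that the depth and $r$ are $n^{o(1)}$.

We show that for bounded in-degree, fast memories of size $gr$ always allow a speedup of $\Omega(\sqrt k)$, however large $g$ is. More generally, let each processor have memory $\alpha r$, and let $\gamma=\max\{1,g/\alpha\}$. Whenever $k\ge\gamma^{3/2}$, the worst-case speedup is
$$\Theta\big(k/g+\sqrt k/\gamma^{1/4}\big).$$
This is a tight trade-off between time, communication cost and memory size. If only I/O steps are counted, then $k$ processors with memory $3r$ always reduce their number by a factor $\Omega(\sqrt k)$, up to a lower-order term. No constant factor of extra memory improves the order of this factor.

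## 1 Introduction

Two quantities are commonly used to predict how well a computation will run on a multicore machine. The first is its depth: if data movement is free, then $k$ processors execute a directed acyclic graph (DAG) with $n$ nodes and depth $D$ in $n/k+D$ steps [8]. The second is its sequential I/O complexity, which is captured by the red-blue pebble game of Hong and Kung [11]. One may hope that a computation that is good in both respects speeds up linearly on processors with private caches. This holds for fork-join programs, and it is the basis of a standard method of algorithm design [4]. In a general DAG, however, the order that gives locality can be very different from every order that exposes parallelism.

Böhnlein, Papp and Yzelman [7] introduced multiprocessor red-blue pebbling (MPP) to study such trade-offs on arbitrary DAGs. They compare the optimum on one and on $k$ processors, and show, for example, that the speedup can be superlinear. We study the opposite end of this comparison: how much speedup is *guaranteed* when the DAG has abundant parallelism?

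There are two obvious strategies. We can ignore the additional processors, which gives speedup $1$. We can also ignore the fast memories and send every value through slow memory, which gives a speedup of order $k/g$. When I/O is expensive, neither is useful.

To see why more is possible, draw a sequential execution in a rectangle, with time on one axis and the level of the current node on the other. Split the levels into $P$ bands, and run the bands as the stages of a pipeline. Sending data between the stages would destroy locality. Instead, each stage *recomputes* what it needs from the lower bands, by replaying short pieces of the sequential execution. This multiplies the work by $P$, but the replays can be done ahead of time by other processors. The speedup should then be $\min\{P,k/P\}$, which is $\sqrt k$ for the best $P$. The difficulty is that the work may drift between the levels on every time scale, so that no fixed bands are balanced.

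**Our Contribution.** We show that this idea can be carried out on every DAG of bounded in-degree, and that the resulting speedup is optimal in a wide range of parameters. The table lists the worst-case speedup over one processor with memory $r$, for such DAGs with $Dr=n^{o(1)}$.

| Fast memory per processor | Worst-case speedup |
|---|---|
| $\alpha r$, with $\alpha\le g/k^2$ | $\Theta(1)$ |
| $\alpha r$, with $g/k^{2/3}\le\alpha\le g$ | $\Theta(k/g+\sqrt k\,(\alpha/g)^{1/4})$ |
| $\alpha r$, for any fixed $\alpha\ge g$ | $\Theta(k/g+\sqrt k)$ |
| $20gD\cdot r$ | $\Omega(k)$ |

In the second row, the speedup gained from locality grows with the fourth root of the memory. It then stays at $\sqrt k$, and linear speedup needs memory that grows with the depth. Between the first two rows, our bounds differ by a factor of at most $O(k^{1/4})$, and we leave this range open.

Our main technical contribution is the positive result (Theorem 5), which transforms an arbitrary sequential strategy into a parallel one. The matching construction (Theorem 9) has in-degree 2 and depth $O(\log n)$ for fixed parameters, and it applies to all strategies. We also obtain a square-root law for the classical cost that counts only I/O steps (Theorems 7 and 10). This version needs only three times the memory, and no bound on the in-degree.

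## 2 Related Work

Blumofe et al. [5] and Acar et al. [1] bound the cache misses of fork-join programs under work stealing by the sequential misses, plus a term that does not grow with the work. Cole and Ramachandran [9] extend the underlying bound to general schedulers for series-parallel DAGs. Beyond this class, work stealing can lose much more [1, 18], and Herlihy and Liu [10] identify restricted uses of futures for which it does not. These analyses execute every node once, and their lower bounds concern work stealing. For one *shared* cache, Blelloch and Gibbons [3] show that $O(kD)$ extra memory preserves the sequential miss count.

Blumofe and Leiserson [6] construct highly parallel computations in which any speedup requires much more total space. Our introductory example (Lemma 4) is in the same spirit. Trade-offs between time and communication are also known for specific DAGs [13, 17].

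Recomputation is a classical way to hide communication delays [14]. Papp et al. study its effect in scheduling with memory constraints [15] and in the BSP model [16]. In MPP itself, the bounds of [7] include a greedy strategy with worst-case I/O, and a transfer of I/O *lower* bounds from one processor to $k$. We are not aware of an earlier transfer of *upper* bounds that beats the two obvious strategies on general DAGs with private memories.

Our choice of time scales in Appendix A combines two standard ideas: entropy increments and the rising sun lemma.

## 3 Model Definition

Let $G$ be a DAG with $n$ nodes and maximum in-degree at most $\Delta$. The *level* of a node is the number of nodes on a longest path ending in it, and the *depth* $D$ is the largest level. We write $[a]=\{1,\dots,a\}$, and logarithms are to base 2. The parameters $k,g,r,\alpha$ are positive integers, with $r>\Delta$, and
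$$\gamma=\max\{1,\;g/\alpha\}.$$

### 3.1 Multiple Processor Red-Blue Pebbling

We use the game of [7]. Each processor has its own red pebbles, up to its memory size, and blue pebbles are shared and unlimited. In each step, every processor either stays idle or performs one operation, and all operations of a step have the same type:

- *save* (cost $g$ per step): put a blue pebble on a node that has a red pebble of this processor;
- *load* (cost $g$ per step): put a red pebble on a node that has a blue pebble;
- *compute* (cost $1$ per step): put a red pebble on a node whose in-neighbors all have red pebbles of this processor.

Different processors may act on the same node, and deleting pebbles is free. The game starts without pebbles, and ends when every sink has one. We denote the minimum cost with $k$ processors of memory $r$ by $\mathrm{OPT}_k(r)$.

**Definition 1.** Fix $\Delta\ge2$. The *guaranteed speedup* $S(k,g,\alpha)$ is the infimum of $\liminf \mathrm{OPT}_1(r)/\mathrm{OPT}_k(\alpha r)$ over all sequences of instances $(G,r)$ with in-degree at most $\Delta$, $n\to\infty$ and $Dr=n^{o(1)}$.

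### 3.2 Model Discussion

We also consider the conventions of Hong and Kung. Here the sources start with blue pebbles and cannot be computed, the sinks must end with blue pebbles, and only save and load steps are counted. We denote the optimum by $\mathrm{IO}_k(r)$.

It is convenient to let processors act independently. In a *timed strategy*, a computation takes time $1$, a save or load takes time $g$, and a load may begin once its node has been saved.

**Lemma 2.** *A timed strategy of length $T$ yields an MPP strategy of cost at most $3(T+g)$. If computations take no time and $g=1$, it yields one with at most $2(T+1)$ I/O steps.*

*Proof.* Cut time into slots of length $g$. In one slot, a processor begins at most $g$ computations (any number in the second setting), followed by at most one I/O operation. A load begins in a later slot than the save it relies on. We can thus simulate a slot by its compute steps, one save step and one load step. ∎

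## 4 Fundamental Properties

**Straightforward bounds.** Every node must be computed, so $\mathrm{OPT}_1(r)\ge n$. We can also process the DAG level by level, $k$ nodes at a time, loading all inputs and saving all results. This gives the following variant of a bound in [7].

**Lemma 3.** $\mathrm{OPT}_k(r)\le (g(\Delta+1)+1)(n/k+D)$.

Hence $S(k,g,\alpha)=\Omega(1+k/g)$.

**A simple example gadget.** Any improvement has to use recomputation. We need *prefix networks* [12]: for $N$ inputs, there is a DAG with in-degree 2, $O(N)$ nodes and depth $O(\log N)$ whose $i$-th output depends on exactly the first $i$ inputs.

Take $N$ blocks. Block $i$ has $z$ sources and two paths $X_i,Y_i$ of $z$ nodes, and the $j$-th source has an edge to the $j$-th node of both paths. Through a prefix network, the first node of $Y_i$ depends on the last nodes of $X_1,\dots,X_{i-1}$. The depth is $O(z+\log N)$. For $z\ge g$, one processor with four red pebbles achieves cost $O(n)$ by advancing $X_i$ and $Y_i$ together.

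**Lemma 4.** *If $z\ge 4kR$, then every strategy with $k$ processors of memory $R$ that computes each node only once costs $\Omega(n/(1+k/g))$.*

*Proof.* Let $t_i$ be the time when $X_i$ is finished. If at most half of $Y_i$ is computed by then, at least $z/2-kR\ge z/4$ sources of the block must be loaded later. Otherwise, $t_i\ge z/2+\max_{i'<i}t_{i'}$. One of these cases holds for half of the blocks, so the cost is at least $\min\{gNz/(8k),\,Nz/4\}$. ∎

With recomputation, this DAG is easy: we compute all $X_i$ in parallel, and then all $Y_i$, recomputing the sources.

## 5 The Impact of More Processors: Speedup through Recomputation

**Theorem 5.** *For every DAG of in-degree at most $\Delta$, we have*
$$\mathrm{OPT}_k(\alpha r)=O\!\left(\frac{\mathrm{OPT}_1(r)}{1+k/g+\min\{\sqrt k/\gamma^{1/4},\;k/\gamma\}}\right)+gr\cdot\mathrm{poly}(k,D),$$
*where the hidden constants depend only on $\Delta$.*

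The main tool is a way to choose bands that change over time. Let $x$ be a nonnegative $N\times D$ matrix. Its rows stand for periods of time, and its columns for levels.

- A *tiling* partitions each row into intervals. A *tile* $(i,J)$ is an interval $J$ of row $i$.
- A tile $(i,J)$ *precedes* a different tile $(i',J')$ if $i\le i'$ and $\min J\le\max J'$. A *chain* is a sequence of tiles, each preceding the next.
- The *weight* of a tile is the sum of its entries if $|J|\ge2$, and is zero if $|J|=1$. This reflects that the nodes of one level are independent.

**Lemma 6.** *Let $P\ge2$, and let $N\ge(PD)^{16}$ be a power of two. If all row sums of $x$ are at most $1$, then there is a tiling with $O(PN)$ tiles in which every chain has weight $O(N/P)$.*

Neither bound depends on $D$. The proof is in Appendix A.

*Proof sketch of Theorem 5 (details in Appendix B).* We cut the sequential strategy into slices of cost $\Theta(gr)$, so that a slice can be restarted on any processor. A batch of $k$ slices forms a row of $x$. Each tile is executed by jobs that first replay the lower levels of a slice, and then compute their own levels. Only the second part lies on the critical path.

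If the replayed inputs do not fit into memory, we either replay while computing, or hand the work over to another processor. Choosing between these options locally stretches the critical path by $O(\sqrt\gamma)$. The total work grows by a factor $O(P+\gamma)$, so the speedup is $\Omega(\min\{P/\sqrt\gamma,\;k/(P+\gamma)\})$. We take $P\approx\sqrt k\,\gamma^{1/4}$. ∎

**The number of I/O steps.** When computation is free, the same method needs much less memory.

**Theorem 7.** *For every DAG, $\mathrm{IO}_k(3r)=O(\mathrm{IO}_1(r)/\sqrt k)+r\cdot\mathrm{poly}(k,D)$.*

This complements the bound $\mathrm{IO}_k(r)\ge \mathrm{IO}_1(kr)/k$ of [7].

**Very large memories.** Once the memory grows with the depth, a simpler argument gives linear speedup.

**Lemma 8.** *For every DAG, $\mathrm{OPT}_k(20gDr)=O(\mathrm{OPT}_1(r)/k+grD)$.*

## 6 Limits on the Speedup

**Theorem 9.** *There is a constant $C$ such that for all $k,g,\alpha$ and all $r\ge Ck$, there are arbitrarily large DAGs of in-degree 2 and depth $O(k^3g\alpha\log n)$ with $\mathrm{OPT}_1(r)=O(n)$ and*
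$$\mathrm{OPT}_k(\alpha r)=\Omega\!\left(\frac{n}{1+k/g+\sqrt k/\gamma^{1/4}}\right).$$
*All hidden constants are absolute.*

*Proof sketch (details in Appendix C).* We replace the two paths in each block of our example by $s$ *consumers*, which share inputs that are expensive to recompute. Prefix networks ensure that at any time, at most $2s$ consumers are in progress together with another consumer of their own block.

Consumers that run alone must obtain their inputs separately, which limits the speedup to $O(k/s+k/g)$. The others are limited by their own speed. Each has a large state that is updated through an expander, so it is costly to move between processors. This slows it down by a factor of about $\sqrt\gamma$, which limits the speedup to $O(s/\sqrt\gamma+k/g)$. We balance the two cases. ∎

**Theorem 10.** *For all $k,\alpha$ and all $r\ge Ck$, there are arbitrarily large DAGs of in-degree 2 and depth $O(k^3\alpha\log n)$ with $\mathrm{IO}_1(r)=\Theta(n/\sqrt k)$ and $\mathrm{IO}_k(\alpha r)=\Omega(\mathrm{IO}_1(r)/(\alpha\sqrt k))$.*

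In the setting of Definition 1, the additive term of Theorem 5 is $n^{o(1)}$. Moreover, $k/\gamma\ge\sqrt k/\gamma^{1/4}\ge1$ whenever $k\ge\gamma^{3/2}$. Theorems 5 and 9 therefore give the trade-off.

**Corollary 11.** *If $k\ge\gamma^{3/2}$, then $S(k,g,\alpha)=\Theta(k/g+\sqrt k/\gamma^{1/4})$. If $k\le\gamma^{1/2}$, then $S(k,g,\alpha)=\Theta(1)$.*

## References

[1] U. Acar, G. Blelloch, R. Blumofe. The data locality of work stealing. *Theory Comput. Syst.*, 2002.

[2] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

[3] G. Blelloch, P. Gibbons. Effectively sharing a cache among threads. *SPAA*, 2004.

[4] G. Blelloch, P. Gibbons, H. Simhadri. Low depth cache-oblivious algorithms. *SPAA*, 2010.

[5] R. Blumofe, M. Frigo, C. Joerg, C. Leiserson, K. Randall. An analysis of dag-consistent distributed shared-memory algorithms. *SPAA*, 1996.

[6] R. Blumofe, C. Leiserson. Space-efficient scheduling of multithreaded computations. *SIAM J. Comput.*, 1998.

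[7] T. Böhnlein, P. A. Papp, A. N. Yzelman. Red-blue pebbling with multiple processors: time, communication and memory trade-offs. arXiv:2409.03898.

[8] R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 1974.

[9] R. Cole, V. Ramachandran. Bounding cache miss costs of multithreaded computations under general schedulers. arXiv:1705.08350.

[10] M. Herlihy, Z. Liu. Well-structured futures and cache locality. arXiv:1309.5301.

[11] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[12] R. Ladner, M. Fischer. Parallel prefix computation. *J. ACM*, 1980.

[13] C. Papadimitriou, J. Ullman. A communication-time tradeoff. *SIAM J. Comput.*, 1987.

[14] C. Papadimitriou, M. Yannakakis. Towards an architecture-independent analysis of parallel algorithms. *SIAM J. Comput.*, 1990.

[15] P. A. Papp, T. Böhnlein, A. N. Yzelman. Multiprocessor scheduling with memory constraints: fundamental properties and finding optimal solutions. arXiv:2507.17411.

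[16] P. A. Papp, T. Böhnlein, A. N. Yzelman. Replication in graph partitioning and scheduling problems. arXiv:2605.00209.

[17] E. Solomonik, E. Carson, N. Knight, J. Demmel. Trade-offs between synchronization, communication, and computation in parallel linear algebra computations. *ACM Trans. Parallel Comput.*, 2016.

[18] D. Spoonhower, G. Blelloch, P. Gibbons, R. Harper. Beyond nested parallelism: tight bounds on work-stealing overheads for parallel futures. *SPAA*, 2009.

[19] S. Vadhan. Pseudorandomness. *Found. Trends Theor. Comput. Sci.*, 2012, Chapter 4.

## A Tilings: proof of Lemma 6

Write $N=2^L$, so that $L\ge16\log(PD)$. For a set $I$ of rows, let $x(I,\ell)=\sum_{i\in I}x(i,\ell)$. A *cut* is a boundary between two adjacent levels in one row.

For an entry $(i,\ell)$, let $a_t=x(I,\ell)$, where $I$ is the dyadic interval of $2^t$ rows that contains $i$. The entry is *$t$-regular* if
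$$a_u\ge 2^{(u-t)/2}a_t\qquad\text{for all } t\le u\le L.$$
Intuitively, the weight of its column is not concentrated in time on any scale above $2^t$.

### A.1 Finding a regular scale

**Lemma 12.** *Let the entries of $x$ sum to $W\ge N/P$. Then for some $t\le L-2\log P$, the $t$-regular entries sum to at least $W/32$.*

*Proof.* Pick a random entry with probability proportional to its value, and let $\rho_t$ be the probability that it is $t$-regular. Put $b_t=\log a_t-t/2$ and $c_t=\min_{t\le u\le L}b_u$.

If the entry is not $t$-regular, then $c_{t+1}=c_t$. If it is, then
$$c_{t+1}-c_t\le b_{t+1}-b_t\le\sqrt{a_{t+1}/a_t},$$
since $\log y-\frac12\le\sqrt y$ for $y\ge1$. Every dyadic interval has two halves, so $\mathbb E[a_{t+1}/a_t]\le2$. As $c_L=b_L$ and $c_0\le b_0$, the Cauchy–Schwarz inequality gives
$$\mathbb E[b_L-b_0]\le\sum_{t=0}^{L-1}\sqrt{2\rho_t}.$$

On the other hand, $a_0\le1$. The column of the random entry has entropy at most $\log D$, so $\mathbb E[\log a_L]\ge\log(W/D)\ge L-\log(PD)$. Hence $\mathbb E[b_L-b_0]\ge L/2-\log(PD)$.

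The terms with $t>L-2\log P$ contribute at most $3\log P$ to the sum. The remaining terms, of which there are at most $L$, thus sum to at least $L/2-4\log(PD)\ge L/4$. One of them has $\rho_t\ge1/32$. ∎

### A.2 Cutting the regular entries

**Lemma 13.** *Let the entries of $x$ sum to $W$, with $0<W\le N$, and let $t\le L-2\log P$. Let $v$ be the restriction of $x$ to its $t$-regular entries. There is a set of $O(P\sqrt{NW})$ cuts such that, in every tiling containing them, all chains have $v$-weight $O(\sqrt{NW}/P)$.*

*Proof.* For a dyadic interval $I$ of length $2^{t+j}$, with $j\ge0$, define
$$\nu_I(\ell)=\max\{v(U,\ell): U\subseteq I\text{ dyadic},\ |U|=2^t\},\qquad \nu_I(J)=\sum_{\ell\in J}\nu_I(\ell).$$
Regularity gives $\nu_I(\ell)\le2^{-j/2}x(I,\ell)$, and so
$$\sum_{|I|=2^{t+j}}\nu_I([D])\le2^{-j/2}W.\tag{1}$$

For $j\ge1$, put $\delta_I=2^{t+3j/4}\sqrt{W/N}/P$, and partition the levels into the *bands* of $I$ as follows. Every level at which the prefix sums of $\nu_I$ reach or pass a new positive multiple of $\delta_I$ is a band by itself. The maximal intervals of the other levels are the remaining bands, and each has $\nu_I$-mass below $\delta_I$.

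There are at most $2\nu_I([D])/\delta_I$ boundaries between bands, and we cut every row of $I$ at all of them. By (1), the number of cuts is at most
$$\sum_{j\ge1}2\cdot2^{-j/4}P\sqrt{NW}=O(P\sqrt{NW}).$$

Fix a tiling that contains these cuts. We claim that for every interval $J$ of levels, a chain inside $I\times J$ has $v$-weight at most
$$\nu_I(J)+\sum_{I'\subseteq I\text{ dyadic},\ |I'|>2^t}\delta_{I'}.\tag{2}$$
For $|I|=2^t$ this is clear, because the tiles of a chain are disjoint.

Otherwise, let $I_1,I_2$ be the halves of $I$, and note that $\nu_{I_1},\nu_{I_2}\le\nu_I$. If the chain stays in one half, the claim follows by induction. If not, let $K$ be the band of $I$ that contains its last tile in $I_1$. Each tile lies in one band of $I$, and these bands never decrease along a chain. Thus the part in $I_1$ uses only bands up to $K$, and the part in $I_2$ uses only bands from $K$ onward. There are two cases.

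- If $\nu_I(K)<\delta_I$, apply the induction hypothesis to both parts. Only the levels of $K$ are counted twice, which gives (2).
- If $K$ is a single level, its tiles have weight zero. They form a suffix of the first part and a prefix of the second. After removing them, the two parts use disjoint intervals of levels, and (2) follows again.

Finally, apply (2) to $[N]\times[D]$. By (1) with $j=L-t\ge2\log P$, the first term is at most $W/P\le\sqrt{NW}/P$. The second term is at most $\sum_{j\ge1}2^{-j/4}\sqrt{NW}/P$. ∎

### A.3 Combining the scales

While the entries of the current matrix sum to at least $N/P$, apply Lemmas 12 and 13, keep the cuts, and set the regular entries to zero. After $h$ rounds, the sum is $W_h\le(31/32)^hN$, so $\sum_h\sqrt{NW_h}=O(N)$.

Use the cuts of all rounds together. This gives $N+O(PN)$ tiles. The weight of a chain is the sum of its weights in the removed parts, plus at most $N/P$ from the remainder. This is $O(N/P)$, which proves Lemma 6. ∎

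## B Parallel strategies: proofs for Section 5

### B.1 A normal form

Take an optimal single-processor strategy, of cost $T$. We may assume that it never deletes blue pebbles, and never puts a pebble on a node that already has one of that color.

Regard each compute step as creating a new *copy* of its node. The in-neighbors of this copy are the copies that currently have the required red pebbles, and the copy inherits the level of its node. Saves and loads act on the copy that carries the relevant pebble. Any strategy on the DAG of copies induces one on $G$, with no larger cost or memory. We may therefore assume that no node is computed twice. Levels still increase strictly along edges.

Cut the strategy into at most $T/(gr)+1$ *slices*, each of cost at most $2gr$. At the end of each slice, save and delete all red pebbles, and reload them at the start of the next. Keep only the first save of each node. This save lies in the slice that computes the node, and we move it to directly after the computation.

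Each slice now starts and ends without red pebbles, and costs at most $B=4gr$. A parallel strategy is complete once it has performed all these saves.

To *replay* a slice below level $a$ means to perform its steps on nodes of level less than $a$, omitting the saves. Any processor can do this with $r$ red pebbles in time at most $B$, provided that the nodes it loads are already blue.

### B.2 Tiles and jobs

We now prove Theorem 5. The terms $1$ and $k/g$ of the speedup are achieved by the sequential strategy and by Lemma 3. They also cover the cases $k=1$, $\gamma>k$ and $\alpha<4\Delta$. In the remaining case, set
$$\lambda=\sqrt\gamma,\qquad P=\lceil\sqrt{k\lambda}\,\rceil,\qquad m=\lfloor\alpha/(4\Delta)\rfloor\, r.$$
Then $2\le P\le2k$, $\;2r+2\Delta m\le\alpha r$, and $gr/m\le8\Delta\gamma$.

Group the slices into *batches* of $k$ consecutive slices. Add empty batches until their number $N$ is a power of two and at least $(PD)^{16}$. Then
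$$NB=O\big(T/k+gr(PD)^{16}\big).\tag{3}$$

For a slice and a level $\ell$, let $c_\ell$ be the cost of its steps on level $\ell$. Let $A_\ell$ be the sum, over all its steps, of the cost of the step times the number of red pebbles on level $\ell$ just before it. Define $x(i,\ell)$ as the sum of $c_\ell+A_\ell/r$ over the slices of batch $i$, divided by $2kB$. The row sums are at most $1$, so we can take the tiling of Lemma 6.

For each tile $(i,J)$ and each slice of batch $i$, we create *jobs* that together perform the computations and saves on the levels in $J$. A job runs on one processor, and has a *preparation* followed by a *main part*. Let $a=\min J$.

**Tiles with one level.** Split the computations on this level into groups of at most $m$, with one job per group. The preparation replays the slice below $a$, and keeps red pebbles on the at most $\Delta m$ inputs of the group. The main part computes the nodes of the group one by one, saves them where required, and deletes them. These jobs are independent of each other.

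**Tiles with several levels.** Cut the slice into *spans*, ending a span after every $m$-th computation on $J$. The last span has fewer than $m$ such computations. Any other span is *dense* if its total cost is at most $\lambda m$, and *sparse* otherwise.

In each sparse span, place a *handover* just before a step at which the number of red pebbles on $J$ is smallest. The handovers cut the slice into segments. A segment consists of a head, a run of dense spans and a tail, each possibly empty. The head and the tail each lie within one span, so each has at most $m$ computations on $J$. We create one job per segment.

- *Preparation.* Replay the whole slice below $a$. Keep red pebbles on the nodes of level less than $a$ that are inputs of the computations on $J$ in the head or tail. Then replay the slice again, up to the start of the dense run.
- *Main part.* Load the nodes on $J$ that are red at the start of the segment. Perform the steps of the segment on $J$, and during the dense run, interleave them with the replay in the original order. Finally, save the nodes on $J$ that are red at the end of the segment.

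All inputs of a computation are red when needed: they lie on $J$, were kept, or come from the ongoing replay. A job uses at most $2r+2\Delta m\le\alpha r$ red pebbles, and each of its parts takes time at most $2B$.

We next bound the total time of the main parts for one slice. Let $c_J$ and $A_J$ be the sums of $c_\ell$ and $A_\ell$ over $J$. The steps on $J$ take time $c_J$. There are at most $c_J/m$ dense spans, so their replays take time at most $\lambda c_J$.

A handover of $y$ pebbles takes time $2gy$. Its span costs more than $\lambda m$ and has at least $y$ red pebbles on $J$ before every step, so it contributes at least $y\lambda m$ to $A_J$. All handovers thus take time at most
$$\frac{2gA_J}{\lambda m}\le16\Delta\lambda\cdot\frac{A_J}{r}.$$
Summing over the batch, the main parts of a tile of weight $\omega$ take total time $O(\lambda kB\omega)$.

Finally, a slice has at most one job per tile of its batch, plus $B/m=O(\gamma)$ further jobs. The total number of jobs is therefore $O(Nk(P+\gamma))$.

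### B.3 Scheduling the jobs

First give every job its own processor. A tile starts when all tiles preceding it have finished, and its main parts begin $2B$ time units later. If the tile has one level, they run simultaneously. Otherwise they run one after another, in the order of the sequential strategy. Every job starts exactly $2B$ time units before its main part.

All loads are valid. A replay for $(i,J)$ loads nodes below $J$ that were saved in batches up to $i$, and hence in preceding tiles. A node on $J$ that is loaded was saved either in an earlier batch, and hence in a preceding tile, or earlier in the same tile. In particular, a job relies only on its own saves and those of jobs that start strictly earlier.

A tile of weight $\omega$ lasts at most $4B+O(\lambda kB\omega)$. A chain has $O(PN)$ tiles and weight $O(N/P)$. Thus this schedule has length
$$H=O\big(NB(P+\lambda k/P)\big).$$

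We reduce it to $k$ processors as in Brent's theorem. Cut time into slots of length $B$. Sort the jobs that start in each slot by starting time, and split them into consecutive groups of $k$, with at most one smaller group per slot. Run the groups one after another, keeping the relative timing within each group.

All loads remain valid, and each group takes time at most $5B$. The number of groups is $O(N(P+\gamma)+H/B)$. The resulting timed strategy has length
$$O\big(NB(\gamma+P+\lambda k/P)\big)=O\big(NB(\gamma+\sqrt k\,\gamma^{1/4})\big).$$
Together with (3) and Lemma 2, this proves Theorem 5. ∎

### B.4 Counting only I/O: proof of Theorem 7

Assume $k\ge2$, let computations take no time, and set $g=1$. Use the normal form of B.1, where each source now has a single copy that is blue from the start. Cut the strategy into slices after every $r$ I/O steps. After the modification, a slice has at most $B=3r$ I/O steps, of which at most $2r$ are loads.

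Form batches as before. Let $x(i,\ell)$ be the number of I/O steps of batch $i$ on level $\ell$, divided by $kB$. Apply Lemma 6 with $P=\lceil\sqrt k\rceil$, and create one job for each tile $(i,J)$ and each slice of batch $i$.

The preparation loads and keeps all nodes below $J$ that the slice loads. The main part performs the steps of the slice on levels up to $\max J$, omitting the I/O steps below $J$. If $J$ is a single level, it also omits the loads on $J$. These are not needed, and so the jobs of such a tile are independent.

A job uses at most $3r$ red pebbles, and each of its parts takes time at most $B$. The main parts of a tile with several levels and weight $\omega$ take total time $kB\omega$. Section B.3 now applies with $\lambda=\gamma=1$, and gives length $O(NB\sqrt k)$. Since $NB=O(\mathrm{IO}_1(r)/k+r(PD)^{16})$, Lemma 2 completes the proof. ∎

### B.5 Linear speedup: proof of Lemma 8

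We use the Beck–Fiala theorem [2]: vectors of $\ell_1$-norm at most $1$ can be given signs so that their signed sum has $\ell_\infty$-norm at most $2$. At the loss of a factor 2, assume that $k$ is a power of two.

Process the slices of B.1 in groups of $kD$ consecutive slices. Assign to each slice the vector $(B,c_1,\dots,c_D)$, of $\ell_1$-norm at most $2B$. Halve the group recursively with the theorem, and give one of the $k$ resulting parts to each processor. In every coordinate, a part exceeds the average by at most $2B(1+\frac12+\frac14+\cdots)=4B$. In particular, it has at most $D+4$ slices.

Go through the levels in increasing order. On each level, all processors first perform the computations and saves of their slices. When all have finished, they perform the loads. Nothing is deleted until the group is complete.

A slice involves at most $B$ nodes, so $(D+4)B\le20gDr$ red pebbles suffice. A group takes time $O(DB)$, and there are $O(T/(grkD)+1)$ groups. Lemma 2 gives the claim. ∎

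## C Lower bounds: proofs for Section 6

### C.1 The construction

We use the standard existence of bipartite expanders [19]. There is a constant $\beta\in(0,1]$ such that for every $w$, there are sets $\Gamma(1),\dots,\Gamma(w)\subseteq[w]$ of size at most 4 with
$$\Big|\bigcup_{u\in A}\Gamma(u)\Big|\ge2|A|\qquad\text{for all }A\subseteq[w]\text{ with }|A|\le\beta w.$$

Set
$$R=\alpha r,\qquad q=\min\{k,\lfloor\sqrt\gamma\rfloor\},\qquad s=q\lceil\sqrt{k/q}\,\rceil,$$
so that $\sqrt{kq}\le s\le2\sqrt{kq}\le2k$. Let $w_1$ and $w_2$ be the largest powers of two not exceeding $r/(8s)$ and $r/(8q)$, respectively. Let $z$ be the smallest power of two that is at least $C'kgR$. The constants $C$ and $C'$ are chosen sufficiently large.

**Gates and stacks.** A *gate* with inputs $y_1,\dots,y_j$ is a path of $j$ nodes, whose $h$-th node has an edge from $y_h$. Its last node is its *output*.

A *stack* of width $w$ has $z$ gates, arranged in $z/w$ layers of $w$ gates. *Barrier* $t$ is the root of a complete binary in-tree on the outputs of layer $t$, and barrier $0$ is a given entry node. Gate $u$ of layer $t$ has the following inputs:

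- barrier $t-1$, as its first input;
- the outputs of the gates $\Gamma(u)$ in layer $t-1$, if $t>1$;
- the last node of a *feeder*, which is a separate path starting at a source.

**Consumers and blocks.** There are $N$ blocks, for an arbitrarily large $N$. Block $i$ has $s$ *consumers* $(i,1),\dots,(i,s)$. A consumer has a *start node*, which is the entry of a first stack of width $w_1$. The last barrier of this stack is the entry of a second stack of width $w_2$, whose last barrier is the *end node*.

The $s$ first stacks of a block share $z$ feeders of $s$ nodes each, one for each gate position. The second stacks form $s/q$ groups of $q$. Each group shares $z$ feeders of $q$ nodes each in the same way.

**Dependencies.** For each $a<s$, add a prefix network on the end nodes of $(1,a),\dots,(N,a)$. The start node of $(i,a+1)$ has an edge from the start node of $(i,a)$ and, if $i>1$, from output $i-1$ of this network. The start nodes of the consumers $(i,1)$ have an edge from a common source. Consequently:

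> $(*)$ If $i<i'$ and $a<a'$, then the end node of $(i,a)$ is an ancestor of the start node of $(i',a')$.

The DAG has in-degree 2 and $n=\Theta(Nsz)$ nodes. A path meets at most one consumer and one prefix network for each $a$. Thus the depth is
$$O\big(s((z/w_1)\log r+\log N)\big)=O(k^3g\alpha\log n).$$

**The sequential strategy.** Process the blocks in order. Advance the $s$ first stacks together, computing each feeder once and then the $s$ gates that use it. Do the same for each group of second stacks. A stack needs only two layers and a barrier in memory, so $r$ red pebbles suffice.

Start nodes, last barriers and network nodes pass through slow memory, which takes $O(Ns)$ I/O steps. Since $z\ge g$, the cost is $n+O(gNs)=O(n)$.

### C.2 Consumers that overlap

Fix a strategy of cost $T$ for $k$ processors of memory $R$. The *life* of a consumer consists of the steps after the first computation of its start node, up to and including the first computation of its end node. All nodes of its gates are first computed during its life.

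**Lemma 14.** *In every step, at most $2s$ consumers are alive together with another consumer of the same block.*

*Proof.* For each block with at least two living consumers, take the interval from their smallest to their largest index $a$. By $(*)$, these intervals have disjoint interiors in $[1,s]$. Each has length at least $1$, so it contains at most twice as many integers as its length. ∎

A consumer is *lonely* if in some step it is the only living consumer of its block.

**Lemma 15.** *If at least half of the consumers are lonely, then $T=\Omega(n\min\{g,s\}/k)$.*

*Proof.* Within a block, order the lonely consumers by the steps in which they are alone. The life of one does not contain the step of another, so every second consumer in this order gives a family of disjoint lives. This selects at least $Ns/4$ consumers in total.

During the life of a selected consumer, the last node of each of its $z$ first-stack feeders must be red at some point. At most $kR\le z/2$ feeders carry red pebbles when the life begins. For every other feeder, either one of its nodes is loaded during the life, or all $s$ of its nodes are computed.

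These operations are distinct for different selected consumers. A step contains at most $k$ operations, so $kT\ge(Ns/4)(z/2)\min\{g,s\}$. ∎

### C.3 The speed of one consumer

**Lemma 16.** *For every consumer, either the nodes of its gates are loaded at least $z/4$ times, or the steps of its life have total cost*
$$\Omega\!\left(\frac{z}{1/q+\log(2k)/g}\right).$$

*Proof.* We consider only the second stack. Write $w=w_2$, $K=2\lfloor\beta w/2\rfloor$ and $\tau=gK/2$. By the choice of $C$, we have $K\ge4$ and $K=\Theta(w)=\Theta(r/q)$. Cut the life into *epochs* of cost at most $\tau$, all but the last of cost at least $\tau/2$. An epoch has at most $K/2$ I/O steps.

Fix an epoch, and let $\varphi\ge1$ be the first layer whose barrier has not been computed before it. No gate in a layer $t>\varphi$ has been pebbled yet. For a processor $p$, define:

- $a_t$, the number of outputs in layer $t$ that have a red pebble of $p$ at some point of the epoch;
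- $f_t$, the number of gates in layer $t$ of which $p$ loads a node in the epoch.

For $t>\varphi$, at least $a_t-f_t$ gates of layer $t$ are *complete*, meaning that $p$ computes all their nodes in the epoch.

*There are few complete gates.* Each complete gate uses a different feeder. This feeder either carries a red pebble of $p$ when the epoch begins, or has a node loaded by $p$, or is computed entirely by $p$. Hence the number of complete gates is at most
$$\min\{\tau,\;R+K/2+\tau/q\}=O(gK/q).\tag{4}$$
For $q=1$, the bound follows from the first term. For $q\ge2$, we have $q^2\le g/\alpha$, so $R\le gr/q^2=O(gK/q)$.

*The values $a_t$ decay.* Suppose that $t>\varphi$ and $a_{t-1}\le K$. All inputs of complete gates are red on $p$ during the epoch, so expansion gives $a_{t-1}\ge2\min\{a_t-f_t,K\}$. It follows that
$$a_t\le a_{t-1}/2+f_t\le K.\tag{5}$$
Thus the layers $t>\varphi$ with $a_t>K$ form an initial segment. Each has more than $K/2$ complete gates. By (4), their number is at most some integer $y=O(g/q)$, the same for all processors.

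Let $t_0=\varphi+y+1$ and $h=\lceil\log 2k\rceil$. Then $a_{t_0}\le K$, and iterating (5) gives
$$\sum_{t\ge t_0+h}a_t\le2^{1-h}K+2\sum_tf_t\le w/k+2\sum_tf_t.$$

*Few barriers are computed.* Let $F$ be the number of loads of nodes of these gates in the epoch, by all processors. Summed over the processors, the last bound is at most $w+2F$. If barrier $t>\varphi$ is computed in the epoch, then so are all $w$ outputs of layer $t$. Therefore, the number of barriers first computed in the epoch is at most
$$y+h+2+2F/w.\tag{6}$$

Suppose that there are $E$ epochs and fewer than $z/4$ loads in total. The stack has $z/w$ layers, so (6) gives
$$E=\Omega\!\left(\frac{z}{w\,(g/q+\log2k)}\right).$$
By the choice of $C'$, we have $E\ge2$. The life thus costs at least $(E-1)\tau/2=\Omega(Egw)$, as claimed. ∎

### C.4 Proof of Theorem 9

One of the following three cases holds.

1. At least $Ns/2$ consumers are lonely. Then Lemma 15 gives $n/T=O(k/g+k/s)$.
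2. At least $Ns/4$ consumers have $z/4$ or more loads on their gates. Then $kT\ge gNsz/16$, so $n/T=O(k/g)$.
3. At least $Ns/4$ consumers are not lonely, and have a long life as in Lemma 16. By Lemma 14, their lives have total cost at most $2sT$. Hence $n/T=O(s/q+s\log(2k)/g)$.

If $g/q\ge\log2k$, then $s\log(2k)/g\le s/q$. Otherwise $q\le g/q<\log2k$, since $q^2\le g$. Then $s\log2k=O(\sqrt k\log^{3/2}2k)=O(k)$, so this term is $O(k/g)$.

Finally, both $k/s$ and $s/q$ are $O(\sqrt{k/q})=O(1+\sqrt k/\gamma^{1/4})$. In all cases,
$$n/T=O\big(1+k/g+\sqrt k/\gamma^{1/4}\big).\qquad∎$$

### C.5 Proof of Theorem 10

Use the same construction with $g=1$ and $s=q=\lceil\sqrt k\rceil$, but let every feeder be a single source. Feeders must now be loaded. The sequential strategy loads each of them once, so $\mathrm{IO}_1(r)=\Theta(Nz)=\Theta(n/\sqrt k)$.

Let $T$ be the number of I/O steps of a parallel strategy. In case 1 of C.4, each consumer selected in Lemma 15 needs $z/2$ loads of feeders. Thus cases 1 and 2 both give $kT=\Omega(Nsz)$, that is, $T=\Omega(Nz/\sqrt k)$.

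For case 3, repeat the proof of Lemma 16 with epochs of $K/2$ I/O steps. The bound (4) becomes $R+K/2$, so $y=O(\alpha s)$, and also $h=O(s)$. By (6), a consumer with fewer than $z/4$ loads on its gates lives for $\Omega(z/(w\alpha s))\ge2$ epochs, and hence for $\Omega(z/(\alpha s))$ I/O steps. Lemma 14 then gives
$$2sT\ge\frac{Ns}{4}\cdot\Omega\!\left(\frac{z}{\alpha s}\right),$$
so $T=\Omega(Nz/(\alpha\sqrt k))$. ∎
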